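# Sparse Boosting of Decision Stumps Is NP-Hard to Approximate, Even with Three Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized boosting aims at a classifier with a large margin and few active weak classifiers. We study how few can be guaranteed in polynomial time when the weak classifiers are decision stumps on a fixed number of real features and all $m$ training examples must be classified correctly. If $\theta^*>0$ is the maximum margin, rounding a maximum-margin solution gives $O(\min\{m,1/\theta^*\})$ stumps. We prove that with three features neither exponent can be lowered unless P = NP, even on data that have a very sparse classifier. For every fixed $\varepsilon>0$, it is NP-hard to distinguish data on which $m^{\varepsilon}$ stumps attain margin at least $\max\{1/m,(1-\varepsilon)\theta^*\}$ from data on which no $m^{1-\varepsilon}$ stumps attain a positive margin. Three features are needed for this, since with two the least number of stumps can be approximated within $O(\log m\log\log m)$. The reduction is deterministic and does not use the PCP theorem.

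## 1 INTRODUCTION

Boosting builds a weighted vote of weak classifiers, and a short vote is cheaper to evaluate and easier to read than a long one. Xi et al. (2009) pursued short votes through $l_1$ regularization. Their motivating case is data that a few unknown features already separate, and their goal is an efficient algorithm whose output is sparse and has a large margin. Their AdaBoost+$L_1$ algorithm, run with decision stumps, needed fewer active classifiers than AdaBoost on four of five datasets. They asked for a quantitative account of how sparsity trades off against margin and generalization. We take up the computational part of that question: when a sparse classifier of nearly maximum margin exists, how close to it can an efficient algorithm come?

Earlier work follows two lines. The first bounds sparsity in terms of the margin. To come within $\gamma$ of the maximum margin, $O(\ln m/\gamma^2)$ weak classifiers suffice (Rätsch & Warmuth, 2005). Grønlund et al. (2019) determined the exact worst-case order, and Alon et al. (2023) proved lower bounds for simple weak classes. These lower bounds exhibit data that have no sparse classifier, so they leave our question open.

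The second line concerns computational hardness. Nock (2002) showed that finding the smallest consistent vote of decision trees is NP-hard. Building on Arora et al. (1997), Amaldi and Kann (1998) ruled out approximating the sparsest solution of a linear system in $N$ unknowns within $2^{\log^{1-\varepsilon}N}$, unless NP has quasi-polynomial algorithms. Goldberg and Eckstein (2012) obtained hardness of this type for voting classifiers. More recently, nearly logarithmic hardness has been proved for set cover parameterized by its optimum (Guruswami & Ren, 2026; Lin & Zheng, 2026). Polynomial factors have been announced for codes and lattices, where the unknowns are discrete (OpenAI, 2026).

None of these hardness results covers stumps on a fixed number of features, and there is reason to expect that case to be easier. Such stumps have bounded VC dimension, a condition under which reweighting finds nearly optimal set covers (Brönnimann & Goodrich, 1995). Moreover, if a vote of $k$ stumps fits the data, greedy covering finds $O(k\log m)$ stumps that split every pair of oppositely labelled examples.

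In Section 3 we confirm this expectation for two features. In Section 4 we show that it fails for three: the least number of stumps in a consistent vote is NP-hard to approximate within $m^{1-\varepsilon}$, although linear programming achieves the factor $m$. It follows that the problem for $N$ explicitly listed weak classifiers is NP-hard to approximate within $N^{1-\varepsilon}$. Section 5 contains the main step, a reduction based on the expanders of Guruswami et al. (2009). The appendix proves the variant of their expansion bound that we need.

## 2 PRELIMINARIES

The sample consists of $m$ examples $(x_i,y_i)\in\mathbb R^d\times\{-1,+1\}$, with repetitions allowed. A *decision stump* is a map $x\mapsto\pm\operatorname{sgn}(x^{(c)}-\tau)$, where $x^{(c)}$ is the $c$-th feature and $\operatorname{sgn}(0)=1$. Allowing $\tau=-\infty$ includes the two constant classifiers. At most $2dm$ stumps are distinct on the sample.

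For nonzero $\boldsymbol\alpha\ge0$, the composite classifier $h_{\boldsymbol\alpha}=\sum_j\alpha_jh_j$ has *margin*

$$\mu(\boldsymbol\alpha)=\min_i\,y_ih_{\boldsymbol\alpha}(x_i)/\|\boldsymbol\alpha\|_1 .$$

It is *consistent* if $\mu(\boldsymbol\alpha)>0$. A stump is *active* if its coefficient is positive, and $\|\boldsymbol\alpha\|_0$ counts the active stumps. Let $\theta^*=\max\mu(\boldsymbol\alpha)$. When $\theta^*>0$, let $k^*$ be the least value of $\|\boldsymbol\alpha\|_0$ over consistent classifiers. In that case

$$1/\theta^*=\min\{\|\boldsymbol\alpha\|_1:\ \boldsymbol\alpha\ge0,\ y_ih_{\boldsymbol\alpha}(x_i)\ge1\text{ for all }i\}.\tag{1}$$

A composite classifier is a sum $f_1(x^{(1)})+\dots+f_d(x^{(d)})$ of step functions with at most $\|\boldsymbol\alpha\|_0$ jumps in total. Conversely, such a sum with $k$ jumps needs at most $k+1$ stumps. A *bump* equals some value $v$ when one feature lies in an interval $[a,b)$, and equals zero otherwise. It uses two stumps of total weight $|v|$.

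We write $\mathrm{TV}$ for total variation distance and $\varphi P$ for the image of a distribution $P$ under a map $\varphi$. Taking images never increases $\mathrm{TV}$.

## 3 WHAT $l_1$ MINIMIZATION ACHIEVES

The following bound is a standard use of systematic sampling. It is the benchmark for our lower bound.

**Theorem 1.** *Assume $\theta^*>0$ and let $\gamma>0$. In polynomial time one can find $\boldsymbol\alpha$ with $\mu(\boldsymbol\alpha)\ge\theta^*-\gamma$ and $\|\boldsymbol\alpha\|_0\le\min\{m,\lceil4d/\gamma\rceil\}$.*

*Proof.* A basic optimal solution of (1) has at most $m$ active stumps. Normalize it to total weight one. If $K=\lceil4d/\gamma\rceil\ge m$, return it.

Otherwise, group the stumps into $2d$ runs by feature and sign, and sort each run by threshold. Lay the weights end to end on $[0,1)$. For $i=0,\dots,K-1$, give weight $1/K$ to the stump that covers $i/K$. The stumps voting $+1$ at any given $x$ occupy at most $2d$ intervals. The weight of each interval changes by at most $1/K$, so the vote changes by at most $4d/K\le\gamma$. □

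With two features, sparsity forces a large margin, so this bound is polynomial in $k^*$. A different algorithm comes closer to $k^*$.

**Theorem 2.** *Assume $d=2$ and $\theta^*>0$. In polynomial time one can find:*

*(a) for any $\varepsilon\in(0,1)$, a classifier with margin at least $(1-\varepsilon)\theta^*$ and at most $\lceil4(k^*+1)(k^*+2)/\varepsilon\rceil$ active stumps;*

*(b) a consistent classifier with $O(k^*\log m\log\log m)$ active stumps.*

*Proof.* (a) Write a sparsest consistent classifier as $f(x^{(1)})-g(x^{(2)})$. Together, $f$ and $g$ take at most $k^*+2$ values. Replace each value by its rank in $\{0,\dots,k^*+1\}$. The result is feasible in (1). Each jump costs weight at most $(k^*+1)/2$. The constant term is the average of the values at $(-\infty,-\infty)$ and $(\infty,\infty)$, so it costs at most $k^*+1$. Hence $1/\theta^*\le(k^*+1)(k^*+2)/2$. Apply Theorem 1 with $\gamma=\varepsilon\theta^*$.

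(b) Form a directed graph with a vertex for each observed value of each feature. Between consecutive values of a feature put a *gap vertex*, joined to both in both directions. For each positive example add an *example vertex* on a path of length two from its second feature value to its first. For negative examples reverse the path.

Let $C$ be a set of gap vertices. A consistent $f-g$ with jumps only in $C$ exists if and only if $C$ meets every directed cycle through an example vertex. Indeed, along a cycle avoiding $C$, the values of $f$ and $g$ stay equal across gaps and increase strictly across examples. Conversely, if $C$ meets all such cycles, delete it and number the strong components in topological order. These numbers define $f$ and $g$.

Even et al. (1998) give a polynomial-time $O(\log n\log\log n)$ approximation for the following problem: in a vertex-weighted directed graph on $n$ vertices, find a lightest vertex set meeting all cycles through a designated set of vertices. Apply it with weight one on the gap vertices and a prohibitively large weight on the others. □

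## 4 THREE FEATURES

One more feature changes the answer.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. Given $m$ examples in $\mathbb R^3$, it is NP-hard to distinguish the following cases.*

*(a) Some vote of at most $m^{\varepsilon}$ stumps has margin at least $\max\{1/m,(1-\varepsilon)\theta^*\}$.*

*(b) No vote of at most $m^{1-\varepsilon}$ stumps is consistent.*

**Corollary 1.** *Fix $d\ge3$, $C\ge1$ and $\gamma\in(0,1)$. Unless P = NP, no polynomial-time algorithm returns, on every sample with $\theta^*>0$, a consistent classifier with at most*

$$C\,(k^*)^C\max\{m,1/\theta^*\}^{1-\gamma}$$

*active stumps.*

*Proof.* Set any extra features to zero and take $\varepsilon=\gamma/(C+2)$. In case (a), the output would be consistent and would have at most $Cm^{C\varepsilon+1-\gamma}\le m^{1-\varepsilon}$ active stumps for large $m$. No such output exists in case (b). □

Thus, unless P = NP, the exponents of $m$ and $1/\theta^*$ given by Theorem 1 are optimal, even if any fixed power of $k^*$ is allowed as an extra factor. Since three features give at most $6m$ distinct stumps, the factor $N^{1-\varepsilon}$ stated in the introduction follows as well.

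The proof passes through an intermediate problem. A *projection system* has a finite set of nodes $p$, each with a finite label set $\Sigma_p$, and constraints of the form

$$\varphi(a_p)=\varphi'(a_{p'}),$$

where $\varphi$ and $\varphi'$ are given maps into a common set. Its *size* is the number of nodes plus the number of constraints. It is *satisfiable* if some choice of labels $a_p\in\Sigma_p$ meets all constraints. A *$(T,\eta)$-solution* assigns to each node a distribution $P_p$ on $\Sigma_p$ with at most $T$ atoms, such that $\mathrm{TV}(\varphi P_p,\varphi'P_{p'})\le\eta$ for every constraint.

**Theorem 4.** *Fix an integer $s\ge2$. A deterministic polynomial-time algorithm maps a 3CNF formula $\Phi$ to a power of two $q$, no smaller than the number of clauses, and a projection system of size at most $q^5$ with all $|\Sigma_p|\le q^{s+2}$. If $\Phi$ is satisfiable, so is the system. Otherwise the system has no $(q^{s-1}/2,\,1/q)$-solution.*

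We prove this in Section 5. For the rest of the present section, $T=q^{s-1}/2$, and implied constants may depend on $s$. Two gadgets turn a projection system into a sample.

**Comparisons.** We use a list of *names*, including a distinguished name $o$. Each name is identified with its own positive integer, which serves as a position on both the first and the second axis. The comparison $[u,v]\succ[u',v']$ takes a fresh positive integer $c$ on the third axis. It adds the positive example $(u,v,c)$ and the negative example $(u',v',c)$.

Write a classifier as $F=f_1+f_2+f_3$, moving constants into $f_3$ so that $f_1(o)=f_2(o)=0$. Consistency forces

$$f_1(u)+f_2(v)>f_1(u')+f_2(v').\tag{2}$$

Conversely, if the two sides of (2) differ by at least 2, then both examples have $yF\ge1$ when

$$f_3(c)=-1-f_1(u')-f_2(v').\tag{3}$$

**Ladders.** A ladder of length $\ell$ has names $o,e^+,e^-,r_0,\dots,r_\ell$ and comparisons

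$$[o,e^+]\succ[o,o],\qquad[o,o]\succ[o,e^-],\qquad[r_0,e^-]\succ[o,e^+],$$

$$[o,r_j]\succ[r_j,o],\qquad[r_{j+1},o]\succ[r_j,r_j]\qquad(0\le j<\ell).$$

For a consistent classifier, put $\sigma=f_2(e^+)-f_2(e^-)$. Then (2) gives

$$f_2(e^-)<0<f_2(e^+),\qquad f_1(r_\ell)>2^\ell\sigma.\tag{4}$$

Every comparison of the ladder holds with difference 2 for the values

$$f_2(e^\pm)=\pm2,\qquad f_1(r_j)=10\cdot2^j-4\ \ (j\le\ell),\qquad f_2(r_j)=f_1(r_j)+2\ \ (j<\ell).\tag{5}$$

So $yF\ge1$ can be achieved on a ladder by bumps of total weight $O(2^\ell)$.

The next lemma uses one unknown per label, as in Arora et al. (1997).

**Lemma 1.** *From the system of Theorem 4 one can construct, in polynomial time, a sample of $O(q^{s+7})$ examples in $\mathbb R^3$ with positive integer coordinates such that:*

*(i) if the system is satisfiable, a sum $F$ of $O(q^5\log q)$ bumps of total weight $O(q^{s+5}\log q)$ has $yF\ge1$ on the sample;*

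*(ii) if a vote of at most $T$ stumps is consistent, the system has a $(T,1/q)$-solution.*

*The bumps in (i) lie within $[1/2,B+1/2)$, where $B$ is the largest coordinate.*

*Proof.* Start with a ladder with $2^\ell=16q^s$. Add a name $w_{p,a}$ for each node $p$ and label $a\in\Sigma_p$. Then build the following balanced binary trees.

- For each node $p$, one tree has root $r_\ell$ and leaves $w_{p,a}$, $a\in\Sigma_p$.
- For each constraint and each value $z$ taken by $\varphi$ or $\varphi'$, two trees share a new root. One has leaves $w_{p,a}$ with $\varphi(a)=z$. The other has leaves $w_{p',a'}$ with $\varphi'(a')=z$.

Where necessary, add leaves named $o$ so that each tree has at least two leaves. All remaining inner vertices are new names. Call the names in the trees *variables*, and place a new name, a *spacer*, immediately to the left of each variable.

We impose three kinds of equations: $u=v+w$ for each inner vertex $u$ with children $v,w$; $u=o+u$ for each variable; and $u=o+o$ for each spacer. An equation $u=v+w$ is represented by the comparisons

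$$[u,e^+]\succ[v,w],\qquad[v,w]\succ[u,e^-].\tag{6}$$

Finally, add $[w_{p,a},e^+]\succ[o,o]$ for every $p$ and $a$. On the third axis, put each of these three types of comparison in its own contiguous block. There are $O(q^5\cdot q^{s+2})$ examples.

(i) Take a satisfying labelling and let $U=10\cdot2^\ell-4$. Give $w_{p,a}$ the value $U$ if $a=a_p$ and zero otherwise, and add values up the trees. All equations hold. Use these values for both $f_1$ and $f_2$, together with (5), and put zero elsewhere. Every comparison then holds with difference at least 2. Define $f_3$ by (3).

Only one tree per node and two trees per constraint contain nonzero variables, and in each tree these form a path of length $O(\log q)$. So $O(q^5\log q)$ variables are nonzero, and $O(q^5\log q)$ comparisons involve them. Apart from those comparisons and the ladder, $f_3$ is constant on each of the three blocks. All values are $O(q^s)$, which proves (i).

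(ii) By (2), (4) and (6), each equation gives $|f_1(v)+f_2(w)-f_1(u)|<\sigma$. Hence $|f_1|<\sigma$ at spacers, and $|f_1-f_2|<\sigma$ at variables. Each tree equation therefore holds for $f_1$ with error below $2\sigma$. Also $f_1(w_{p,a})>-\sigma$.

For a variable $u$, let $\bar f(u)=f_1(u)$ if $|f_1(u)|\ge\sigma$, and $\bar f(u)=0$ otherwise. Then $\bar f(w_{p,a})\ge0$. If $\bar f(u)\ne0$, then $f_1$ jumps between $u$ and its spacer, so there are at most $T$ such variables.

Under $\bar f$, a tree equation has error at most $5\sigma$, and it has no error if its three variables vanish. A variable other than $o$ occurs in at most two equations of a given tree. The trees on one side of a constraint share no variable except $o$. Write $\bar f_p=(\bar f(w_{p,a}))_a$ and $U'=\bar f(r_\ell)>2^\ell\sigma$. Summing the errors gives

$$\big|\,\|\bar f_p\|_1-U'\big|\le10T\sigma,\qquad\|\varphi\bar f_p-\varphi'\bar f_{p'}\|_1\le20T\sigma .$$

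Thus $P_p=\bar f_p/\|\bar f_p\|_1$ is a distribution with at most $T$ atoms, within $l_1$ distance $10T\sigma/U'$ of $\bar f_p/U'$. Consequently

$$\mathrm{TV}(\varphi P_p,\varphi'P_{p'})\le20T\sigma/U'<20T/2^\ell<1/q.\qquad\square$$

*Proof.* (Of Theorem 3) Choose $s\ge2$ with $s+8\ge10/\varepsilon$. By repeating clauses we may assume that $q$ is large. Let $S_1$ be the sample of Lemma 1. To control $\theta^*$, add a second sample $S_2$, which is a ladder of length $\log_2q^{s+7}$ translated by $(B,B,B)$. Repeat examples until $m=q^{s+8}$.

If $\Phi$ is unsatisfiable, Theorem 4 and Lemma 1(ii) show that no vote of at most $T$ stumps is consistent. Since $T\ge q^{s-2}\ge m^{1-\varepsilon}$, case (b) holds.

Suppose $\Phi$ is satisfiable. Call a classifier *outer* if it uses only constants and thresholds of at least $B+1/2$. Such a classifier is constant on $S_1$. Let $R$ be the least weight of an outer classifier that vanishes on $S_1$ and has $yF\ge1$ on $S_2$. By (5), $R=O(q^{s+7})$. By (4), $R\ge q^{s+7}$, because $\sigma\ge4$ and two values of $f_1$ differ by at most $2R$. The linear program defining $R$ has $O(\log q)$ constraints, so it has an optimum with $O(\log q)$ active stumps.

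We claim that $1/\theta^*\ge R$. Let $F$ be feasible in (1), and let $x$ be a point of $S_1$. Every stump with threshold below $B+1/2$ is constant on $S_2$. Replace it by an outer stump or a constant that agrees with it at $x$ and on $S_2$. This gives an outer classifier of the same weight that equals $F$ on $S_2$ and equals $F(x)$ throughout $S_1$. Do this once for a positive and once for a negative example. A convex combination of the two results vanishes on $S_1$, which proves the claim.

Now add the sparse outer optimum to the classifier of Lemma 1(i), which vanishes on $S_2$. The sum is feasible in (1). It has $O(q^5\log q)\le m^\varepsilon$ active stumps, and its weight is

$$R+O(q^{s+5}\log q)\le\min\{m,(1+\varepsilon)R\}.$$

Case (a) follows. □

## 5 NEW REDUCTION: ADDING HASHED VECTORS

It remains to prove Theorem 4. A label can store only logarithmically many bits, so we represent a long vector by hash values. We use $O(sq^2)$ hash functions that are nearly injective on every distribution with at most $q^{s-1}$ atoms. The difference between these two exponents is the source of the gap.

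We first check $\Phi$ by a tree of additions on hashed vectors. The labels of this system hold two hash values, which is too long. We then hash the labels themselves, in the spirit of proof composition (Arora & Safra, 1998). Errors grow by a constant factor at each gate. This is affordable because the first system has logarithmic depth and the second uses paths of constant length.

**Parameters.** Assume $\Phi$ has at least two clauses. Let $n$ be the larger of $4s+4$ and three times the number of clauses. Put $\kappa=32s$, and let $g$ be the least power of two with

$$g>20sn\,\kappa^{4s+4+\lceil\log_2n\rceil}.\tag{7}$$

Set

$$q=g^s,\qquad b=g^{s-1},\qquad\delta=2sn/g,\qquad T=q^{s-1}/2=b^s/2 .$$

For fixed $s$, the number $q$ is polynomial in $n$.

**Hash functions.** Let $\mathbb F=\mathbb F_q$, and let $V\cong\mathbb F^n$ be the space of polynomials of degree below $n$. Fix an irreducible $E\in\mathbb F[X]$ of degree $n$. In characteristic two it can be found in deterministic polynomial time (Shoup, 1990). For $v\in V$, let $v_i=v^{b^{i-1}}\bmod E$. For $t,t'\in\mathbb F$ and $0\le j\le s$, define

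$$H_{t,t',j}(v)=\big(v_1(t'),\dots,v_j(t'),\,v_{j+1}(t),\dots,v_s(t)\big).$$

For $j=0$ this is the map of Guruswami et al. (2009). As $j$ increases, it moves from the point $t$ to the point $t'$ one coordinate at a time. All these maps are additive because $b$ is a power of the characteristic, a choice also made by Cheraghchi (2010).

Given a distribution $\pi$ on $V$, list its atoms in a fixed order of nonincreasing probability. Its *decoder* $D_{t,t',j}$ sends $u\in\mathbb F^s$ to the first atom $v$ with $H_{t,t',j}(v)=u$, or to the first atom of the list if there is none. Note that $D_{t,t',0}$ does not depend on $t'$, and $D_{t,t',s}$ does not depend on $t$. The appendix proves the following lemma.

**Lemma 2** (Decoding)**.** *Let $\pi$ have at most $2T$ atoms. For each $j$, if $v\sim\pi$ and $t,t'$ are independent and uniform, then $D_{t,t',j}(H_{t,t',j}(v))\ne v$ with probability at most $\delta$.*

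A *window* is a triple $\omega=(t,t',j)$ with $1\le j\le s$. Define

$$W_\omega(v)=\big(v_1(t'),\dots,v_j(t'),\,v_j(t),\dots,v_s(t)\big)\in\mathbb F^{s+1}.$$

Let $L_j$ delete coordinate $j$, and let $L'_j$ delete coordinate $j+1$. Then $L_jW_\omega=H_{t,t',j-1}$ and $L'_jW_\omega=H_{t,t',j}$.

**Registers and gates.** A *register* has one node for each window, with label set $\mathbb F^{s+1}$. The *zero register* has label sets $\{0\}$ instead. A *gate* also has one node for each window. We write $a_\omega$ for the label of that node. There are two kinds of gate.

- An *addition gate* has two input registers and an output register. Its labels are pairs $(u,u')\in\mathbb F^{s+1}\times\mathbb F^{s+1}$. Three constraints equate $u$, $u'$ and $u+u'$ with the labels at $\omega$ of the two inputs and the output.
- A *shift gate*, for a set $Z\subseteq V$ with $1\le|Z|\le q$, has one input and one output. Its labels are pairs $(u,z)\in\mathbb F^{s+1}\times Z$. Two constraints equate $u$ and $u+W_\omega(z)$ with the labels at $\omega$ of the input and the output.

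We extend $W_\omega,L_j,L'_j$ to pairs. They act on both components in an addition gate, and they leave the component $z$ unchanged in a shift gate. Every gate also has the *overlap constraints*

$$\begin{aligned}
L'_j(a_{t,t',j})&=L_{j+1}(a_{t,t',j+1})\qquad(1\le j<s),\\
L_1(a_{t,t',1})&=L_1(a_{t,0,1}),\\
L'_s(a_{t,t',s})&=L'_s(a_{0,t',s}).
\end{aligned}\tag{8}$$

In a labelling, a register *stores* $v$ if its labels are $W_\omega(v)$. The constraints of an addition gate can be met when its registers store $v$, $v'$ and $v+v'$: take $a_\omega=W_\omega(v,v')$. The same holds for a shift gate whose registers store $v$ and $v+z$ with $z\in Z$.

Now fix a $(T,\eta)$-solution. A register with distributions $Q_\omega$ *holds $\pi$ with error $e$* if $\pi$ is a distribution on $V$ with at most $T$ atoms and

$$\mathrm E_\omega\,\mathrm{TV}(Q_\omega,W_\omega\pi)\le e,$$

where $\omega$ is uniform. The next two lemmas show that gates act correctly on held distributions.

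**Lemma 3** (Uniqueness)**.** *If a register holds $\pi$ with error $e$ and $\pi'$ with error $e'$, then $\mathrm{TV}(\pi,\pi')\le e+e'+2\delta$.*

*Proof.* Use the decoders of $(\pi+\pi')/2$. By Lemma 2, their average failure probabilities under $\pi$ and under $\pi'$ sum to at most $2\delta$. Apply $D_\omega L'_j$ to $W_\omega\pi$ and $W_\omega\pi'$, and average over $\omega$. This gives

$$\mathrm{TV}(\pi,\pi')\le2\delta+\mathrm E_\omega\mathrm{TV}(W_\omega\pi,W_\omega\pi')\le2\delta+e+e'.\qquad\square$$

**Lemma 4** (Gates)**.** *Let $e\ge\max\{\delta,\eta\}$. Suppose the first input of a gate holds $\pi_1$ with error $e$, and the second input, if there is one, holds $\pi_2$ with error $e$. Then there is a distribution $\nu$ on $\operatorname{supp}\pi_1\times\operatorname{supp}\pi_2$, or on $\operatorname{supp}\pi_1\times Z$ for a shift gate, such that:*

*(i) the output holds the law of the sum of the two components of $\nu$ with error $\kappa e$;*

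*(ii) the first marginal of $\nu$ is within $\kappa e$ of $\pi_1$ in total variation.*

*Proof.* Let $P_\omega$ be the distribution at the gate's node $\omega=(t,t',j)$. Decode pairs componentwise, using the decoders of $\pi_1$ and $\pi_2$ and leaving a component $z$ unchanged. A label $a$ has a *left decoding* $D_{t,t',j-1}(L_ja)$ and a *right decoding* $D_{t,t',j}(L'_ja)$. Call $a$ *good* if these coincide and $W_\omega$ maps them back to $a$. Let $\beta_\omega$ be the $P_\omega$-probability that the label is not good.

Goodness is a separate condition on each component. It holds for the first component whenever that component is $W_\omega(v)$ for an atom $v$ of $\pi_1$ that both decoders recover. On average over $\omega$, the law of the first component is within $\eta+e$ of $W_\omega\pi_1$. By Lemma 2, the condition therefore fails with average probability at most $\eta+e+2\delta\le4e$. The same bound holds for the second component of an addition gate, and a component $z$ never fails. Hence $\mathrm E_\omega\beta_\omega\le8e$.

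Let $\lambda_t$ be the law of the left decoding at $(t,0,1)$, and $\rho_{t'}$ the law of the right decoding at $(0,t',s)$. For fixed $t,t'$, consider the sequence of laws that starts with $\lambda_t$, continues with the left and then the right decoding at $(t,t',j)$ for $j=1,\dots,s$, and ends with $\rho_{t'}$. The two laws at one window differ by at most $\beta_\omega$. Every other consecutive pair differs by at most $\eta$, because the same decoder is applied to both sides of a constraint in (8). So any two laws in the sequence are within

$$J(t,t')=(s+1)\eta+\sum_{j=1}^s\beta_{t,t',j}$$

of each other, and $\mathrm E\,J\le10se$.

Choose $t_0$ with $\mathrm E_tJ(t,t_0)\le10se$, and let $\nu=\rho_{t_0}$. It has the stated support. It has at most $T$ atoms because it is an image of $P_{0,t_0,s}$. Passing through $\lambda_t$ shows that the law of the right decoding at $\omega$ is within $J(t,t')+J(t,t_0)$ of $\nu$. Since $W_\omega$ recovers a good label from its decoding,

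$$\mathrm E_\omega\mathrm{TV}(P_\omega,W_\omega\nu)\le8e+20se\le28se .$$

Now use the constraints that join the gate to its registers, and the additivity of $W_\omega$. The output holds the law of the sum with error $29se$, and the first input holds the first marginal of $\nu$ with error $29se$. By Lemma 3, that marginal is within $29se+e+2\delta\le\kappa e$ of $\pi_1$. □

*Proof.* (Of Theorem 4)

**The first system.** Regard each clause as having three variable occurrences. Let $A_i\subseteq\mathbb F_2^3$ contain the seven triples of values that satisfy clause $i$. Equality among occurrences of the same variable is a system of at most $n$ linear equations over $\mathbb F_2$. So there are additive maps $M_i:\mathbb F_2^3\to V$ such that $\Phi$ is satisfiable exactly when

$$0\in\textstyle\sum_iM_i(A_i).\tag{9}$$

For each clause create a node with label $a_i\in A_i$, and a register whose label at $\omega$ is constrained to equal $W_\omega(M_ia_i)$. Add these registers by a balanced binary tree of addition gates, and make the final output the zero register. Call this system $\mathcal S_1$. It has size $O(nsq^2)$, and it is satisfiable if $\Phi$ is.

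Let $\eta_1=8\kappa^{4s+4}\delta$, and suppose $\mathcal S_1$ has a $(T,\eta_1)$-solution. The register of clause $i$ holds a distribution on $M_i(A_i)$ with error $\eta_1$. Apply Lemma 4 up the tree. The zero register then holds a distribution $\pi$ on $\sum_iM_i(A_i)$ with error $\kappa^{\lceil\log_2n\rceil}\eta_1$. It also holds the point mass at $0$ with error zero. By Lemma 3 and (7), these two distributions are at distance less than one. Thus $\pi(0)>0$ and (9) holds. We have shown:

$$\text{if $\Phi$ is unsatisfiable, then $\mathcal S_1$ has no $(T,\eta_1)$-solution.}\tag{10}$$

**The second system.** Put $r=2s+2$ and $\Lambda=\mathbb F^r$. After padding with zeros, all label sets of $\mathcal S_1$ lie in $\Lambda$. All its constraint maps are $\mathbb F_2$-linear, and we extend them to additive maps $\Lambda\to\Lambda$. Since $n\ge2r$, we may regard $\Lambda\times\Lambda$ as a subspace of $V$.

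A *path through $Z_1+\dots+Z_r$* joins one register to another by $r$ successive shift gates, with sets $Z_1,\dots,Z_r$ and new intermediate registers. The following sets are all sums of $r$ sets of size at most $q$, so paths through them are defined:

- $\{0\}\times\Lambda$;
- $\Sigma_p\times\{0\}$, because each label set of $\mathcal S_1$ is a coordinate subspace or has at most seven elements;
- the graph $G_\varphi=\{(a,\varphi(a)):a\in\Lambda\}$ of an additive map, which is the sum of the graphs of its restrictions to the $r$ coordinate axes.

The system $\mathcal S_2$ has a zero register, a register $R_p$ for each node $p$ of $\mathcal S_1$, and a register $R_c$ for each constraint $c$ of $\mathcal S_1$. For each $p$ it has a path from the zero register to $R_p$ through $\Sigma_p\times\{0\}$. For each constraint $c$, say $\varphi(a_p)=\varphi'(a_{p'})$, it has three paths ending at $R_c$:

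- one from the zero register through $\{0\}\times\Lambda$;
- one from $R_p$ through $G_\varphi$;
- one from $R_{p'}$ through $G_{\varphi'}$.

The algorithm outputs $\mathcal S_2$. Its size is $O(ns^3q^4)$, which is at most $q^5$ by (7). It has no addition gates, so its label sets have size at most $q^{s+2}$. It can be written down in polynomial time.

Given a satisfying labelling of $\mathcal S_1$, let $R_p$ store $(a_p,0)$ and let $R_c$ store $(0,\varphi(a_p))=(0,\varphi'(a_{p'}))$. In characteristic two, the vectors at the two ends of each path differ by an element of that path's set. Storing partial sums in the intermediate registers satisfies $\mathcal S_2$.

**Soundness.** Take a $(T,1/q)$-solution of $\mathcal S_2$, and note that $1/q\le\delta$. Apply Lemma 4 along the paths from the zero register. With error $e_1=\kappa^r\delta$, each $R_p$ holds a distribution $\pi_p$ on $\Sigma_p\times\{0\}$, and each $R_c$ holds a distribution $\pi_c$ on $\{0\}\times\Lambda$. Let $P_p$ be the first marginal of $\pi_p$, and let $P_c$ be the second marginal of $\pi_c$.

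Next, start from $\pi_p$ and apply Lemma 4 along the path through $G_\varphi$. This yields a distribution $\pi'$ on $\Lambda\times\Lambda$ that $R_c$ holds with error $e_2=\kappa^{2r}\delta$. The additive map $\psi(a,a')=\varphi(a)+a'$ vanishes on every shift set of this path. By Lemma 4(ii), the $i$-th gate therefore changes the $\psi$-image of the held distribution by at most $\kappa^ie_1$. Summing over the gates gives

$$\mathrm{TV}(\psi\pi_p,\psi\pi')\le2e_2 .$$

Lemma 3 gives $\mathrm{TV}(\pi',\pi_c)\le e_2+e_1+2\delta\le2e_2$. Since $\psi\pi_p=\varphi P_p$ and $\psi\pi_c=P_c$, we obtain $\mathrm{TV}(\varphi P_p,P_c)\le4e_2$. The same argument applies to $p'$, so

$$\mathrm{TV}(\varphi P_p,\varphi'P_{p'})\le8e_2=\eta_1 .$$

Each $P_p$ has at most $T$ atoms. Hence the $P_p$ form a $(T,\eta_1)$-solution of $\mathcal S_1$, and $\Phi$ is satisfiable by (10). □

## 6 CONCLUSION

For stumps on two features, a sparse consistent vote implies a large margin, and $l_1$ minimization followed by rounding exploits this (Theorem 2). For any fixed number of features beyond two, that procedure already attains the best exponents of $m$ and $1/\theta^*$ available in polynomial time, unless P = NP. This remains true when $m^\varepsilon$ stumps nearly attain the maximum margin (Theorem 3 and Corollary 1).

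These are worst-case statements about zero training error, and the hard samples have margin close to $1/m$. They do not conflict with the savings that Xi et al. observed. They show that a general guarantee comparing the output with the sparsest classifier needs further assumptions on the data, and that low dimension alone is not enough. We leave open what happens when a constant fraction of training errors is allowed, and when stumps are replaced by deeper trees.

## APPENDIX: THE DECODING LEMMA

We follow the polynomial method of Guruswami et al. (2009). The only change is the second evaluation point, which we handle by expanding in two variables at a root of $E$.

**Lemma 5.** *Let $S\subseteq V$ with $|S|\le b^s$, and let $0\le j\le s$. For independent uniform $t,t'\in\mathbb F$,*

$$\mathrm E\,|H_{t,t',j}(S)|\ge(1-\delta)|S|.$$

*Proof.* Let $A=q-nsb>0$ and

$$\Gamma=\{(t,t',H_{t,t',j}(v)):t,t'\in\mathbb F,\ v\in S\}.$$

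Since $(A/q)^2\ge1-\delta$, it suffices to prove $|\Gamma|\ge A^2|S|$. Suppose not.

For $0\le k<|S|$, write $k=\sum_{i=1}^sk_ib^{i-1}$ in base $b$, and put $N_k(Z_1,\dots,Z_s)=\prod_iZ_i^{k_i}$. By counting coefficients, some nonzero polynomial

$$\sum_{k<|S|}c_k(X,X')\,N_k(Z_1,\dots,Z_s)$$

vanishes on $\Gamma$, where each $c_k$ has degree below $A$ in each variable. For $v\in S$, the polynomial

$$\sum_kc_k(X,X')\,N_k\big(v_1(X'),\dots,v_j(X'),v_{j+1}(X),\dots,v_s(X)\big)\tag{11}$$

vanishes on $\mathbb F^2$ and has degree below $A+nsb=q$ in each variable. It is therefore zero.

Let $\xi$ be a root of $E$ in $\mathbb F_{q^n}$. Expand the $c_k$ in powers of $X-\xi$ and $X'-\xi$. Among the monomials that occur in at least one $c_k$, choose one of least total degree, and let $\bar c_k$ be its coefficient in $c_k$. By minimality, its coefficient in (11) is

$$\sum_k\bar c_k\,N_k(v_1(\xi),\dots,v_s(\xi))=\sum_k\bar c_k\,v(\xi)^k,$$

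where we used $v_i(\xi)=v(\xi)^{b^{i-1}}$. The values $v(\xi)$, $v\in S$, are distinct. They are thus $|S|$ roots of a nonzero polynomial of degree below $|S|$, which is impossible. □

Passing from sets to weights is a standard step for lossless expanders (see, for example, Berinde et al., 2008).

*Proof.* (Of Lemma 2) Let the atoms of $\pi$ have probabilities $p_1\ge\dots\ge p_K$, where $K\le2T=b^s$, and put $p_{K+1}=0$. Let $S_i$ consist of the first $i$ atoms. The decoder recovers exactly $|H_{t,t',j}(S_i)|$ members of $S_i$. By Lemma 5, it fails on at most $\delta i$ of them in expectation. Summation by parts bounds the failure probability by

$$\sum_{i=1}^K(p_i-p_{i+1})\,\delta i=\delta.\qquad\square$$
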